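\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\der}{{\rm D}}
\newcommand{\Coo}{{\rm C}^{1,1}}
\newcommand{\Cto}{{\rm C}^{2,1}}
\newcommand{\UC}{{\rm UC}_2}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\op}[1]{\|#1\|_{\rm op}}

\title{\bf A Brunn--Minkowski inequality on small balls\\
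for perturbed convex multifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Polyak convexity principle, in the set-valued form due to Uderzo,
a regular smooth perturbation $F=f+G$ of a closed convex multifunction
maps small balls onto convex sets. This paper proves a Brunn--Minkowski
inequality, with no error term, for such mappings. Let $F$ act from a
neighbourhood of $x_0$, in a separable Banach space with second order
modulus of convexity, to the nonempty subsets of $\R^m$. Suppose that $f$
is $\Coo$, that $F(x_0)$ is a convex body, and that $F$ is metrically
regular at $x_0$ for each point of $F(x_0)$. Let $\mu$ have a positive
$\Coo$ density with respect to a Gaussian measure of full support. Then,
for all small $\epsilon$, the set function
$K\mapsto\mu(\ball{x_0}{\epsilon}\cap F^{-1}(K))$ is log-concave on
arbitrary compact sets, although the graph of $F$ need not be convex and
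$\mu$ need not be log-concave. The same holds if $F(x_0)$ is compact and
of lower dimension, provided that the component of $f$ orthogonal to it is
$\Cto$ and $F$ is not a local diffeomorphism. Infinite-dimensional range
spaces are allowed under a stronger regularity condition. As an
application, regular chance constraints that are nonconvex in a small,
separately entering noise are shown to be convex at every probability
level.
\end{abstract}

\noindent{\bf Keywords:} convex multifunction, Polyak convexity principle,
Brunn--Minkowski inequality, log-concavity, metric regularity, optimal
transport, chance constraint.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 49J53, 52A40,
49Q22, 90C15.

\section{Introduction}

Many nonconvex problems in optimization and control can be treated by
convex methods because the image of a certain set under a nonlinear
mapping happens to be convex. The basic local result of this kind is due
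to Polyak \cite{Poly01}: a $\Coo$ mapping between Hilbert spaces maps
small balls around a regular point onto convex sets. It remains true when
the domain has a modulus of convexity of second order
\cite{BBPP12,Uder13}. Uderzo \cite{Uder15} extended it to sums $F=f+G$,
where $f$ is $\Coo$ and $G$ is a closed convex multifunction, metrically
regular in a uniform sense. Further criteria, covering more general sets
and multifunctions, appear in \cite{Ivan20,Ledy19,Uder17}.

These results concern the image as a set. They tell which targets can be
reached from the ball, but not from how much of it. When the point of the
ball is a random disturbance, the second question is the relevant one.
Given a measure $\mu$, it leads to the {\em hitting functional}
\[
 h_\epsilon(K)=\mu\big(\ball{x_0}{\epsilon}\cap F^{-1}(K)\big),
 \qquad F^{-1}(K)=\{x:\ F(x)\cap K\ne\varnothing\}.
\]
If $F$ has a closed convex graph and $\mu$ is log-concave, the theory of
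Pr\'ekopa and Borell \cite{Bore75,Prek71} gives the Brunn--Minkowski
inequality
\begin{equation}\label{BM}
 h_\epsilon\big((1-t)K_0+tK_1\big)\ \ge\
 h_\epsilon(K_0)^{1-t}\,h_\epsilon(K_1)^t,\qquad 0<t<1,
\end{equation}
for all compact sets $K_0,K_1$. Its special case for singletons underlies
the classical convexity theory of chance constraints \cite{Prek95}. Outside
that framework, convexity of such constraints has mainly been obtained at
high probability levels \cite{HenStr08,LAMR22,AckMal19}.

The main result of this paper is that, on small balls and under a
regularity condition, (\ref{BM}) survives smooth perturbations of both the
multifunction and the measure. Take the setting of \cite{Uder15} with a
separable domain, and let $G(x_0)$ be a convex body in $\R^m$. Then, with
no further assumption on $F$, inequality (\ref{BM}) holds for small
$\epsilon$ whenever $\mu$ has a positive $\Coo$ density with respect to a
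Gaussian measure of full support. The convexity of the image follows by
retaining only the positivity of the left-hand side. If $G(x_0)$ is compact
and of lower dimension, the component of $f$ orthogonal to it is required
to be $\Cto$, and local diffeomorphisms are excluded. In particular, a
regular $\Cto$ mapping into $\R^m$, defined on such a space of dimension
greater than $m$, sends the restriction of $\mu$ to a small ball to a
log-concave measure. Examples show that these two additional conditions
cannot be dropped. They also show that metric regularity is insufficient
for infinite-dimensional range spaces, where a stronger condition, called
finite regularity, is used.

The proof starts from McCann's transport proof of the Brunn--Minkowski
inequality \cite{McCa97}. That method gives exact inequalities for geodesic
interpolation under a curvature condition \cite{CMS06}. Machado
\cite[Theorem 1.5]{Mach24} applied it to the multiplication of a compact
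Lie group near the identity, obtaining an inequality with a loss that
vanishes with the radius. As there, monotonicity of the transport is used
here to make a perturbed interpolation injective. As in
\cite{Poly01,Uder15}, each interpolated point is corrected by a vector of
second order, which the rotundity of the ball can accommodate. Two further
devices are needed. First, the correction includes a stretching, whose
Jacobian outweighs every loss of measure. Second, different targets require
corrections in different directions. These are given widely separated
sizes, which prevents the corrected pieces from overlapping.

Section \ref{S2} collects the tools and introduces finite regularity.
Section \ref{S3} contains the main theorem, the counterexamples, and the
consequences for finite-dimensional range spaces. Section \ref{S4} treats
chance-constrained optimization.

\section{Tools from nonlinear analysis and measure theory}\label{S2}

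Throughout, $\X\ne\{0\}$ and $\Y$ are real Banach spaces, $\X$ is
separable, and $\X\times\Y$ carries the maximum norm. The closed ball with
centre $x$ and radius $\epsilon$ is $\ball{x}{\epsilon}$, and $\B_Z$ is the
closed unit ball of a normed space $Z$. Given $t\in(0,1)$, put
$\tau=t(1-t)$. A pair of points $a,b$ will often be described by
\begin{equation}\label{ud}
 u=(1-t)a+tb,\quad d=b-a,\qquad\text{so that}\qquad
 a=u-td,\quad b=u+(1-t)d.
\end{equation}

\subsection{Uniformly convex spaces and smooth measures}

Following \cite{Uder15}, $\X$ is of class $\UC$, with constant $c>0$, if
$\|(a+b)/2\|\le1-c\|a-b\|^2$ for all $a,b\in\B_\X$. Hilbert spaces and the
spaces $L^p$ with $1<p\le2$ are examples.

\begin{lemma}\label{L:ball}
Let $\X$ be of class $\UC$ and let $a,b\in\ball{0}{\epsilon}$. Then
$\|u\|\le\epsilon-2c\tau\|d\|^2/\epsilon$.
\end{lemma}

\begin{proof}
By symmetry, let $t\le1/2$. Then $u=(1-2t)a+2t(a+b)/2$, and
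$\|(a+b)/2\|\le\epsilon-c\|d\|^2/\epsilon$. Since $t\ge\tau$, the
estimate follows.
\end{proof}

A mapping is of class $\Coo$ (respectively $\Cto$) if its first
(respectively second) Fr\'echet derivative exists and is Lipschitz.

\begin{definition}
A Borel measure $\mu$ on $\X$ is {\em smooth at $x_0$} if
$\mu=e^{-W}\gamma$ on a neighbourhood of $x_0$, where $W$ is a real $\Coo$
function and $\gamma$ is a Gaussian measure with support $\X$.
\end{definition}

In $\R^n$ this means that $\mu$ has a positive $\Coo$ Lebesgue density
near $x_0$. No convexity is required of $W$.

Write $\gamma$ as the law of $x_*+\sigma\xi$, where $\sigma>0$ and $\xi$
is a centred Gaussian vector whose covariance operator $Q:\X^*\to\X$ has
norm one. The following standard facts will be used
(see \cite{Boga98}, in particular Theorem 3.5.1).

\begin{itemize}
\item[(G1)] The space $\X_Q=Q(\X^*)$ is dense in $\X$. The formula
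$\langle x,Qx^*\rangle=x^*(x)$ defines an inner product on it, whose norm
$|\cdot|$ satisfies $\|x\|\le|x|$. For a finite-dimensional subspace
$E\subseteq\X_Q$ there is therefore a constant $C_E$ with
\[
 |w|\le C_E\|w\|,\qquad |\langle x,w\rangle|\le C_E\|x\|\,\|w\|,
 \qquad w\in E,\ x\in\X_Q.
\]
\item[(G2)] Given such an $E$, there are finite-dimensional spaces
$E\subseteq\X_1\subseteq\X_2\subseteq\dots\subseteq\X_Q$, with union dense
in $\X$, and standard Gaussian vectors $\xi_n$ in $(\X_n,|\cdot|)$ such
that $\|\xi_n-\xi\|\to0$ almost surely. They are partial sums of the
expansion of $\xi$ in an orthonormal basis.
\end{itemize}

If $\X$ is of class $\UC$, its spheres are $\gamma$-null. Indeed, a line
meets a sphere in at most two points, and the first coefficient of the
expansion is a nondegenerate Gaussian variable independent of the others.

\subsection{Second differences of smooth mappings}

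With the notation (\ref{ud}), put $\Delta_g(u,d)=(1-t)g(a)+tg(b)-g(u)$.

\begin{lemma}\label{L:smooth}
Let $g$ map an open convex subset of $\X$ into a Banach space, and let
$\der g$ be $L$-Lipschitz. For pairs of points in that set,
\[
 \|\Delta_g(u,d)\|\le\tfrac L2\,\tau\|d\|^2 .
\]
If, moreover, $\der^2g$ is $L_2$-Lipschitz and
$\lambda=\max\{\|d\|,\|d'\|\}\le1$, then
\[
 \|\Delta_g(u',d')-\Delta_g(u,d)\|\le
 (L+L_2)\,\tau\big(\lambda^2\|u'-u\|+\lambda\|d'-d\|\big).
\]
\end{lemma}

\begin{proof}
Expand $g(a)$ and $g(b)$ at $u$. The linear terms cancel, and
$(1-t)t^2+t(1-t)^2=\tau$. This gives the first estimate. In the second
case the expansion reads
\[
 \Delta_g(u,d)=\tau\int_0^1(1-s)
 \big\{t\,\der^2g(u-std)+(1-t)\,\der^2g(u+s(1-t)d)\big\}[d,d]\,ds.
\]
The bilinear mapping in braces has norm at most $L$, and it changes by at
most $L_2(\|u'-u\|+\|d'-d\|)$ when $(u,d)$ is replaced by $(u',d')$.
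\end{proof}

\subsection{Convex multifunctions and finite regularity}

A multifunction $H:\X\rightrightarrows\Y$ is closed, or convex, if its
graph is. It is metrically regular at $\bar x$ for $\bar y\in H(\bar x)$ if
${\rm dist}(x,H^{-1}(y))\le\kappa\,{\rm dist}(y,H(x))$ for some $\kappa$
and all $(x,y)$ near $(\bar x,\bar y)$. The infimum of such $\kappa$ is the
regularity modulus. Two classical results are needed (see \cite{DonRoc09}).

\begin{itemize}
\item[(R1)] (Robinson--Ursescu) A closed convex $H$ is metrically regular
at $\bar x$ for $\bar y\in H(\bar x)$ if and only if
$\bar y\in\inte H(\X)$. Applied to $H^{-1}$, this shows that $H$ is lower
semicontinuous on $\inte\dom H$.
\item[(R2)] Metric regularity of a multifunction with locally closed graph
persists under the addition of a mapping whose Lipschitz modulus at
$\bar x$ is less than the reciprocal of the regularity modulus.
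\end{itemize}

\begin{definition}\label{D:fr}
A closed convex multifunction $H:\X\rightrightarrows\Y$ is {\em finitely
regular at $x_0$} if there are an integer $k\ge0$, bounded linear operators
$A:\X\to\R^k$ and $P:\Y\to\R^k$ with $A$ onto, vectors
$e_1,\dots,e_J\in\ker A$, and $\rho>0$ with the following properties,
where $N=\{(x,y):\ Ax=Py\}$:
\begin{itemize}
\item[(a)] $\gph H-\gph H\subseteq N$;
\item[(b)] for each $(x,y)\in\gph H$ with $\|x-x_0\|\le\rho$ there is an
index $i$ such that $(x+e_i,y)+\rho\B_N\subseteq\gph H$.
\end{itemize}
\end{definition}

Thus the graph satisfies $k$ linear equations and, relative to them, a
uniform Slater condition involving finitely many directions. The notion is
modelled on the description of compactly epi-Lipschitzian convex sets in
\cite{BoLuMo00}.

\begin{example}\label{E:fr}
$(e_1)$ A continuous affine mapping onto $\R^m$ is finitely regular at
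every point. Take for $A$ its linear part, for $P$ the identity, and
$e_1=0$.

$(e_2)$ Let $\Y_+\subseteq\Y$ be a closed convex cone and let
$\Lambda:\X\to\Y$ be bounded and linear, with $\Lambda e\in-\inte\Y_+$ for
some $e$. Then $H(x)=y_0+\Lambda x+\Y_+$ is finitely regular at every
point, with $k=0$, $J=1$ and $e_1=e$. Here $\Y$ may have infinite
dimension.
\end{example}

For bounded values in $\R^m$, ordinary metric regularity is enough.

\begin{proposition}\label{P:fr}
Let $H:\X\rightrightarrows\R^m$ be closed and convex, and let
$x_0\in\inte\dom H$. Suppose that $H(x_0)$ is bounded and contained in
$\inte H(\X)$. Then $H$ is finitely regular at $x_0$, with $P$ the
orthogonal projection onto $(H(x_0)-H(x_0))^\perp\cong\R^k$. Moreover,
$\ker A\ne\{0\}$ unless $H(x_0)$ is a singleton and $\dim\X=m$.
\end{proposition}

\begin{proof}
After translations, $x_0=0$ and $0$ is in the relative interior of $H(0)$.
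Put $\Gamma=\gph H$. For small $x$ one has
$PH(x)+PH(-x)\subseteq2PH(0)=\{0\}$, so $PH$ is single-valued near $0$. As
its graph is convex, it agrees there with a linear operator $A$, which is
continuous by (R1). Contracting a point of $\Gamma$ towards $(0,0)$ shows
that $\Gamma\subseteq N$. Since $H(\X)$ has interior points, $A$ is onto.

Choose a simplex in $H(0)$ that is a neighbourhood of $0$ in $\ker P$. By
lower semicontinuity, for small $x$ the set $H(x)\subseteq Ax+\ker P$
contains points close to its vertices. Hence $H(x)-Ax$ contains a fixed
neighbourhood of $0$ in $\ker P$. This means that $(0,0)$ belongs to the
interior $\Gamma^\circ$ of $\Gamma$ relative to $N$.

Let $y\in H(0)$. Since $y\in\inte H(\X)$, there are $s>0$ and $x$ with
$(x,(1+s)y)\in\Gamma$. With $e_y=x/(1+s)$, convexity gives
$(e_y,y)\in\Gamma^\circ$, and $Ae_y=Py=0$. By compactness of $H(0)$ there
are $e_1,\dots,e_J\in\ker A$ and $\rho_0>0$ such that each $y\in H(0)$
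satisfies $(e_i,y)+2\rho_0\B_N\subseteq\Gamma$ for some $i$.

By lower semicontinuity there is $\delta>0$ such that $H(x)$ meets the unit
ball whenever $\|x\|\le\delta$. Given $(x,y)\in\Gamma$ with $x\ne0$, put
$s=\|x\|/\delta$ and take $y^-\in H(-x/s)$ with $\|y^-\|\le1$. Then
\[
 y^0=\frac{y+sy^-}{1+s}\in H(0),\qquad \|y-y^0\|=s\|y^0-y^-\|.
\]
As $H(0)$ is bounded, for a small $\rho\le\rho_0$ every $(x,y)\in\Gamma$
with $\|x\|\le\rho$ lies within $\rho_0$ of a point of $\{0\}\times H(0)$.
The difference of the two points is in $N$, and (b) follows.

Finally, if $\ker A=\{0\}$, then every $e_y$ is zero. The compact convex
set $H(0)$ is then relatively open, so it is a singleton, and
$\dim\X=k=m$.
\end{proof}

\subsection{Monotone couplings}

The next lemma is the transport argument of \cite{McCa97}, written in
Minty's parametrization of a monotone graph and with a remainder term kept.
Put $\chi(s)=s^2/(2+2s)$ for $s\ge0$, and let $\op{\cdot}$ be the Euclidean
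operator norm.

\begin{lemma}\label{L:ot}
Let $\phi_0,\phi_1$ be bounded Borel probability densities on $\R^n$,
vanishing outside compact sets $D_0,D_1$. There are a compact set $U$ and a
$\tau^{-1}$-Lipschitz mapping $d:\R^n\to\R^n$ such that the mappings
$a(u)=u-td(u)$ and $b(u)=u+(1-t)d(u)$ satisfy $a(U)\subseteq D_0$,
$b(U)\subseteq D_1$ and
\[
 \int_U\phi_0(a(u))^{1-t}\,\phi_1(b(u))^t\,
 e^{-\tau\chi(\op{\der d(u)})}\,du\ \ge\ 1.
\]
\end{lemma}

\begin{proof}
The two measures have a coupling $\varpi$ whose support lies in the graph
of the subdifferential of a proper lower semicontinuous convex function
$\psi$ \cite{McCa95}. By Moreau's theorem \cite{More65}, each $u\in\R^n$
can be written in exactly one way as $(1-t)a+tb$ with
$b\in\partial\psi(a)$, and $u\mapsto a(u)$, a rescaled proximal mapping, is
a gradient. Put $d=b-a$. For two such decompositions,
$\langle a'-a,b'-b\rangle\ge0$, whence
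\[
 |u'-u|^2\ge(1-t)^2|a'-a|^2+t^2|b'-b|^2\ge\tau^2|d'-d|^2.
\]
So $d$ is $\tau^{-1}$-Lipschitz. Both $a$ and $b$ are monotone functions
of $u$. Hence, almost everywhere, $T=\der d$ is symmetric, and $I-tT$ and
$I+(1-t)T$ are positive semidefinite.

Let $\nu$ be the image of $\varpi$ under $(a,b)\mapsto u$, and let $U$ be
the image of its support. For a compact $S\subseteq U$, the area formula
gives
\[
 \nu(S)\le\int_{a(S)}\phi_0\le\int_S\phi_0(a(u))\det(I-tT)\,du.
\]
Thus $\nu$ has a density $\phi$, with $\phi\le\phi_0(a)\det(I-tT)$ almost
everywhere on $U$. In the same way, $\phi\le\phi_1(b)\det(I+(1-t)T)$.
Almost everywhere on $\{\phi>0\}$, the weighted geometric mean of these
bounds is
\[
 \phi\le\phi_0(a)^{1-t}\phi_1(b)^t\exp\Big(-\sum_l\omega(s_l)\Big),
\]
where $s_l$ are the eigenvalues of $T$ and
$\omega(s)=-(1-t)\log(1-ts)-t\log(1+(1-t)s)$. One has $\omega(0)=0$ and
\[
 \omega'(s)=\frac{\tau s}{(1-ts)(1+(1-t)s)},
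\]
with a positive denominator not exceeding $1+|s|$. Therefore
$\omega(s)\ge\tau\chi(|s|)\ge0$. Keep only an eigenvalue of largest
modulus and integrate over $U$.
\end{proof}

\section{The main result}\label{S3}

\begin{theorem}\label{T:main}
Let $G:\X\rightrightarrows\Y$, let $x_0\in\inte\dom G$, let $f$ map a
neighbourhood of $x_0$ into $\Y$, and put $F=f+G$. Suppose that:
\begin{itemize}
\item[(i)] $\X$ is separable and of class $\UC$;
\item[(ii)] $G$ is closed and convex;
\item[(iii)] $f$ is of class $\Coo$ near $x_0$;
\item[(iv)] the linearization $H(x)=f(x_0)+\der f(x_0)(x-x_0)+G(x)$ is
finitely regular at $x_0$, with operators $A$ and $P$ such that
$\ker A\ne\{0\}$;
\item[(v)] $P\circ f$ is of class $\Cto$ near $x_0$ (a void condition if
$k=0$);
\item[(vi)] $\mu$ is smooth at $x_0$.
\end{itemize}
Then there is $\epsilon_0>0$ such that inequality {\rm(\ref{BM})} holds for
all $\epsilon\in(0,\epsilon_0]$, all $t\in(0,1)$ and all compact sets
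$K_0,K_1\subseteq\Y$.
\end{theorem}

\begin{proof}
Assume $x_0=0$. Put $B_\epsilon=\ball{0}{\epsilon}$, $\Gamma=\gph H$ and
$g=f-f(0)-\der f(0)$, so that $F=g+H$. Let $L>0$ be a Lipschitz constant
of $\der g$ near $0$.

\medskip\noindent{\em Step 1: choice of the constants.}
Since $\X_Q$ is dense, $A$ has a linear right inverse $R$ with range in
$\X_Q$. The projection $I-RA$ onto $\ker A$ maps $\X_Q$ into itself, so
$\X_Q\cap\ker A$ is dense in $\ker A$. After halving $\rho$ in Definition
\ref{D:fr}, one may thus assume that $e_1,\dots,e_J\in\X_Q$. Choose also
$e_0\in\X_Q\cap\ker A$ and $e_0^*\in\X^*$ with
$\|e_0\|=\|e_0^*\|=e_0^*(e_0)=1$. Let $E$ be the span of
$e_0,\dots,e_J$ and $R(\R^k)$. Put
\[
 \alpha=\frac\rho4,\qquad \beta=2\alpha+\max_{1\le i\le J}\|e_i\|,\qquad
 \kappa_i=\frac{L(1+\|RP\|)}{\alpha}\Big(\frac\beta\alpha\Big)^{J-i},
 \quad 1\le i\le J.
\]
Take $\epsilon$ so small that $B_\epsilon\subseteq\inte\dom G$, that (iii),
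(v) and (vi) apply on a larger ball, and that
\begin{equation}\label{small}
 \epsilon\le\min\Big\{\frac12,\frac\alpha3,\frac1L\Big\},\quad
 \kappa_1\epsilon^2\le1,\quad
 \beta\kappa_1\epsilon\le\min\Big\{2c,\frac12\Big\},\quad
 4L\|RP\|\epsilon\le1.
\end{equation}
On $B_\epsilon$ one has $\|\der g\|\le L\epsilon$ and $\|g\|\le\epsilon$.
Below, $C$ denotes constants that may depend on $\X,f,G,W,Q$ and on the
choices just made. They do not depend on $\epsilon$, $t$, $\sigma$, $x_*$,
the sets $K_0,K_1$, or the parameters $n,\delta$ of Step 5.

\medskip\noindent{\em Step 2: the corrections.}
Let $a,b\in B_\epsilon$, with $u,d$ as in (\ref{ud}). Define
\[
 \theta_i=\kappa_i\tau\|d\|^2\in[0,1],\qquad
 v(x)=\frac\alpha\epsilon\,e_0^*(x)\,e_0,\qquad
 r(w)=\Delta_g(u,d)+g(u)-g(u+w).
\]
The linear mapping $v$ is the stretching, and $\|v(u)\|\le\alpha$. Let
$w\in E$ with $\|w\|\le\beta\theta_i$. Lemma \ref{L:ball} and (\ref{small})
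give $\|u\|+\|w\|\le\epsilon$. By Lemma \ref{L:smooth},
\[
 \|r(w)\|\le\big(\tfrac L2+L\epsilon\beta\kappa_1\big)\tau\|d\|^2
 \le L\tau\|d\|^2,
\]
and so $(1+\|RP\|)\|r(w)\|\le\alpha\theta_i$. It follows that the
right-hand side of the equation
\begin{equation}\label{fix}
 w=\theta_i\,(e_i+v(u))+RP\,r(w)
\end{equation}
maps $\beta\theta_i\B_E$ into itself. Its Lipschitz constant is at most
$L\|RP\|\epsilon\le1/4$. Let $w_i=w_i(u,d)$ be its fixed point, and put
$q_i=(w_i,r(w_i))$. Then $u+w_i\in B_\epsilon$. Applying $A$ to (\ref{fix})
gives $q_i\in N$. Moreover, with $q_{J+1}=0$,
\begin{equation}\label{sep}
 \|q_i-\theta_i(e_i,0)\|\le2\alpha\theta_i,\qquad
 \|q_l\|\le\alpha\theta_i\quad\text{for } i<l\le J+1.
\end{equation}
The second estimate holds because $\|q_l\|\le\beta\theta_l\le\alpha\theta_i$
for $i<l\le J$.

\medskip\noindent{\em Step 3: a larger correction absorbs a smaller one.}
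For $y\in\Y$ and $1\le l\le J+1$, put
\[
 p_l(y)=\big(u,\ y-(1-t)g(a)-tg(b)\big)+q_l.
\]
For $l\le J$ this equals $(u+w_l,\,y-g(u+w_l))$, so that
\begin{equation}\label{equiv}
 p_l(y)\in\Gamma\iff y\in F(u+w_l).
\end{equation}
For every $l$ one has $\|p_l(y)-(0,y)\|\le\epsilon$. Define
\[
 \Gamma_i=\{p\in\Gamma:\ p+(e_i,0)+\rho\B_N\subseteq\Gamma\},\qquad
 Y_i=\{y:\ {\rm dist}((0,y),\Gamma_i)<2\epsilon\}.
\]
The sets $Y_i$ are open and do not depend on $a,b$. The key property is
\begin{equation}\label{absorb}
 y\in Y_i,\quad i<l\le J+1,\quad p_l(y)\in\Gamma
 \qquad\Longrightarrow\qquad y\in F(u+w_i).
\end{equation}
Indeed, $p_l(y)$ lies within $3\epsilon\le\alpha$ of a point of $\Gamma_i$,
and the difference is in $N$. Hence
$p_l(y)+(e_i,0)+3\alpha\B_N\subseteq\Gamma$. By convexity,
\[
 p_l(y)+\theta_i\big((e_i,0)+3\alpha\B_N\big)\subseteq\Gamma.
\]
By (\ref{sep}), the set on the left contains $p_l(y)+q_i-q_l=p_i(y)$.
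Now use (\ref{equiv}).

\medskip\noindent{\em Step 4: variation of the corrections.}
Fix $i$ and omit it from $\theta_i$ and $w_i$. Let primes refer to a second
pair of points of $B_\epsilon$, and put
\[
 \lambda=\max\{\|d\|,\|d'\|\}\le2\epsilon,\qquad
 \Omega=\tau\big(\lambda^2\|u'-u\|+\lambda\|d'-d\|\big).
\]
By (\ref{fix}),
\[
 w'-w-\theta\,v(u'-u)=(\theta'-\theta)(e_i+v(u'))+RP\big(r'(w')-r(w)\big).
\]
The first term has norm at most $C\Omega$. By (v) and Lemma
\ref{L:smooth}, so has $RP(\Delta_g(u',d')-\Delta_g(u,d))$. From
$g(u+w)-g(u)=\int_0^1\der g(u+sw)w\,ds$ and $\|w\|\le\epsilon$ one gets
\[
 \|g(u'+w')-g(u')-g(u+w)+g(u)\|
 \le2L\epsilon\|w'-w\|+L\|w\|\,\|u'-u\|.
\]
The last summand is at most $C\Omega$. Consequently,
\[
 \|w'-w-\theta\,v(u'-u)\|\le C\Omega+2L\|RP\|\epsilon\,\|w'-w\|.
\]
Since $\epsilon\|\theta\,v(u'-u)\|\le C\Omega$ and
$2L\|RP\|\epsilon\le1/2$, this yields, in view of (G1),
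\begin{equation}\label{lip}
 |w'-w-\theta\,v(u'-u)|\le
 C\tau\big(\lambda^2\|u'-u\|+\lambda\|d'-d\|\big).
\end{equation}

\medskip\noindent{\em Step 5: the inequality in finite dimension.}
Put $K_t=(1-t)K_0+tK_1$. For $\delta>0$ and $j\in\{0,t,1\}$, let
\[
 O_j=K_j+\delta\inte\B_\Y,\qquad S_j=B_\epsilon\cap F^{-1}(O_j),\qquad
 \Sigma_i=B_\epsilon\cap F^{-1}(O_t\cap Y_i).
\]
By (R1), the sets $S_j$ and $\Sigma_i\subseteq S_t$ are relatively open in
$B_\epsilon$.

Take $\X_n$ and $\xi_n$ from (G2), and let $x_n$ be a point of $\X_n$
nearest to $x_*$ in the norm of $\X$. Then $x_n\to x_*$ and
$\|x_n\|\le2\|x_*\|$. Let $\mu_n$ be $e^{-W}$ times the law of
$x_n+\sigma\xi_n$, restricted to $B_\epsilon$. On $\X_n\cap B_\epsilon$ it
has Lebesgue density $e^{-V}$, where
\[
 V(x)=\frac{|x-x_n|^2}{2\sigma^2}+W(x)+\text{const}.
\]
The aim of this step is to prove that
\begin{equation}\label{fin}
 \mu_n(S_t)\ge\mu_n(S_0)^{1-t}\mu_n(S_1)^t.
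\end{equation}
One may assume that the right-hand side is positive. For $j=0,1$, take a
compact set $D_j\subseteq S_j\cap\X_n\cap\inte B_\epsilon$ of positive
measure. Apply Lemma \ref{L:ot} in $(\X_n,|\cdot|)$ to the normalized
restrictions of $\mu_n$ to $D_0$ and $D_1$. With $T=\der d(u)$, it gives
\begin{equation}\label{ot}
 \mu_n(D_0)^{1-t}\mu_n(D_1)^t\le
 \int_U e^{-(1-t)V(a)-tV(b)-\tau\chi(\op T)}\,du.
\end{equation}
On the open set $\widetilde U=\{u\in\X_n:\ a(u),b(u)\in\inte B_\epsilon\}
\supseteq U$, define
\[
 \Theta_i(u)=u+w_i(u,d(u))\in\X_n\cap B_\epsilon.
\]
As $d$ is $\tau^{-1}$-Lipschitz and $\lambda\le2\epsilon$, estimate
(\ref{lip}) shows that $\Theta_i-I$ is $C\epsilon$-Lipschitz for
$|\cdot|$. Reduce $\epsilon$ so that this constant is at most $1/2$. Then
each $\Theta_i$ is bi-Lipschitz on $\widetilde U$.

{\em The Jacobian.} Let $d$ and $\Theta_i$ be differentiable at $u$, and
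put $M=\der\Theta_i(u)-I$. By (\ref{lip}),
\[
 \op{M-\theta_iv}\le C\tau\big(\|d\|^2+\|d\|\op T\big).
\]
Also $\op{\theta_iv}\le C\tau\|d\|^2/\epsilon\le C\tau\|d\|$. Hence
$\op M\le C\tau\|d\|(1+\op T)$ and, because $\tau\op T\le1$,
\[
 \op M^2\le C\tau\big(\|d\|^2+\|d\|\op T\big).
\]
The operators $M$ and $v$ have range in $E$, and the trace of $v$ is
$\alpha/\epsilon$. Apply the inequality
$\log|1+z|\ge{\rm Re}\,z-|z|^2$, valid for $|z|\le1/2$, to the nonzero
eigenvalues of $M$, of which there are at most $\dim E$. Since
$\alpha\kappa_i\ge L$, one obtains
\[
 \log|\det\der\Theta_i(u)|\ge
 \frac L\epsilon\,\tau\|d\|^2-C\tau\big(\|d\|^2+\|d\|\op T\big).
\]
Now $\chi(s)\ge\min\{s,s^2\}/4$, so $\eta s\le\chi(s)+\eta^2$ whenever
$0\le\eta\le1/4$. For small $\epsilon$ this applies to $\eta=C\|d\|$, and
gives
\begin{equation}\label{jac}
 \log|\det\der\Theta_i(u)|\ge
 \tau\|d\|^2\Big(\frac L\epsilon-C\Big)-\tau\chi(\op T).
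\end{equation}

{\em The density.} The quantity $(1-t)V(a)+tV(b)-V(\Theta_i(u))$ equals
\[
 \frac{\tau|d|^2-2\langle u-x_n,w_i\rangle-|w_i|^2}{2\sigma^2}
 +\Delta_W(u,d)+W(u)-W(u+w_i).
\]
Recall that $w_i\in E$ and $\|w_i\|\le\min\{C\tau\|d\|^2,\epsilon\}$. By
(G1) and Lemma \ref{L:smooth}, this quantity is at least
\begin{equation}\label{pot}
 \tau\|d\|^2\Big(\frac{1-C\epsilon-C\|x_*\|}{2\sigma^2}-C\Big).
\end{equation}
The last requirement on $\epsilon$ is that the sum of the brackets in
(\ref{jac}) and (\ref{pot}) be nonnegative, that is,
\begin{equation}\label{last}
 \frac L\epsilon+\frac{1-C\epsilon-C\|x_*\|}{2\sigma^2}-C\ge0.
\end{equation}
Then, for every $i$, the integrand in (\ref{ot}) is almost everywhere at
most $e^{-V(\Theta_i(u))}|\det\der\Theta_i(u)|$.

{\em The partition.} Let $u\in U$. There are $y_0\in F(a(u))\cap O_0$ and
$y_1\in F(b(u))\cap O_1$. Put $y=(1-t)y_0+ty_1\in O_t$. By convexity,
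$p_{J+1}(y)\in\Gamma$. By Definition \ref{D:fr}(b), this point belongs to
some $\Gamma_i$, and so $y\in Y_i$. Then (\ref{absorb}) gives
$\Theta_i(u)\in\Sigma_i$. Hence $U$ is partitioned into the Borel sets
\[
 U_l=\{u\in U:\ l\text{ is the least index with }\Theta_l(u)\in\Sigma_l\},
 \qquad 1\le l\le J.
\]
Suppose that $u\in U_l$ and $\Theta_l(u)\in\Sigma_i$ for some $i<l$. Then
some $y\in O_t\cap Y_i$ belongs to $F(\Theta_l(u))$. By (\ref{equiv}) and
(\ref{absorb}), it belongs to $F(\Theta_i(u))$ as well, contrary to the
minimality of $l$. Therefore
\[
 \Theta_l(U_l)\subseteq\Sigma_l\setminus\bigcup_{i<l}\Sigma_i,
\]
and the sets $\Theta_l(U_l)$ are pairwise disjoint subsets of $S_t$. By
(\ref{ot}) and the change of variables formula,
\[
 \mu_n(D_0)^{1-t}\mu_n(D_1)^t
 \le\sum_{l=1}^J\int_{U_l}e^{-V(\Theta_l)}|\det\der\Theta_l|
 =\sum_{l=1}^J\mu_n(\Theta_l(U_l))\le\mu_n(S_t).
\]
The boundary of $B_\epsilon$ is $\mu_n$-null, so the supremum over
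$D_0,D_1$ gives (\ref{fin}).

\medskip\noindent{\em Step 6: passage to the limit.}
The vectors $x_n+\sigma\xi_n$ converge almost surely to $x_*+\sigma\xi$.
The function $W$ is bounded and continuous on $B_\epsilon$, whose boundary
is $\gamma$-null. Fatou's lemma therefore gives
\[
 h_\epsilon(K_j)\le\mu(S_j\cap\inte B_\epsilon)\le\liminf_n\mu_n(S_j)
 \quad(j=0,1),\qquad \limsup_n\mu_n(S_t)\le\mu(\cl S_t).
\]
By (\ref{fin}), $\mu(\cl S_t)\ge h_\epsilon(K_0)^{1-t}h_\epsilon(K_1)^t$.
Since $K_t$ is compact and the graph of $F$ over $B_\epsilon$ is closed,
the sets $\cl S_t$ decrease to $B_\epsilon\cap F^{-1}(K_t)$ as
$\delta\downarrow0$. This proves (\ref{BM}). None of the restrictions on
$\epsilon$ involved $t$, $K_0$ or $K_1$.
\end{proof}

\begin{remark}\label{R:main}
$(r_1)$ The parameters $\sigma$ and $x_*$ enter the choice of $\epsilon_0$
only through (\ref{last}). If $x_*=x_0$, and $Q$ and $W$ are fixed, one
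radius $\epsilon_0$ therefore serves for all $\sigma>0$. The condition
$\ker A\ne\{0\}$ was used only to define $v$. Without it one takes $v=0$
and loses the term $L/\epsilon$ in (\ref{last}). The conclusion then still
holds if $x_*=x_0$ and $\sigma$ is small enough.

$(r_2)$ Let $\dim\Y<\infty$. By lower semicontinuity of $F$, and since
$\gamma$ has full support, $y\in\cl F(\ball{x_0}{\epsilon})$ if and only if
$h_\epsilon(\ball{y}{\delta})>0$ for all $\delta>0$. Hence (\ref{BM})
implies that $\cl F(\ball{x_0}{\epsilon})$ is convex.

$(r_3)$ There is also a Pr\'ekopa--Leindler form. For
$\varphi:\Y\to[0,\infty)$ with compact sets $\{\varphi\ge s\}$, $s>0$, put
\[
 \mathcal I(\varphi)=\int_{\ball{x_0}{\epsilon}}\ \sup_{y\in F(x)}\varphi(y)\,d\mu(x)
 =\int_\R e^s\,h_\epsilon(\{\varphi\ge e^s\})\,ds.
\]
If three such functions satisfy
$\varphi((1-t)y_0+ty_1)\ge\varphi_0(y_0)^{1-t}\varphi_1(y_1)^t$ for all
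$y_0,y_1$, then
$\mathcal I(\varphi)\ge\mathcal I(\varphi_0)^{1-t}\mathcal I(\varphi_1)^t$.
Indeed, by (\ref{BM}) the three integrands in $s$ satisfy the hypothesis of
the Pr\'ekopa--Leindler inequality on $\R$.
\end{remark}

In each of the following examples $G\equiv\{0\}$ and $x_0=0$, and
(\ref{BM}) fails for every $\epsilon>0$. In the first three, $\mu$ is
Lebesgue measure.

\begin{example}
$(e_1)$ {\em In {\rm(v)}, a H\"older second derivative is not enough.}
Let $\X$ be the Euclidean plane and $f(x)=\psi^{-1}(x_1)$, where
$\psi(y)=y+y|y|^{1+s}$ and $0<s<1$. The image of the measure on the disc
has density
\[
 2\psi'(y)\sqrt{\epsilon^2-\psi(y)^2}
 =2\epsilon\big(1+(2+s)|y|^{1+s}\big)+O(y^2),
\]
which has a strict local minimum at $0$. So (\ref{BM}) fails for two short
intervals placed symmetrically near $0$.

$(e_2)$ {\em The condition $\ker A\ne\{0\}$ is needed.} Let $f:\R\to\R$ be
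the inverse of $y\mapsto y+y^3$. The image density near $0$ is $1+3y^2$.

$(e_3)$ {\em Uniform convexity of $\X$ is not enough.} Adapting
\cite[Example 3.4]{Reis07}, give $\R^3$ the $\ell^p$ norm, $2<p<\infty$,
and let $f(x)=(x_1,x_2+x_1^2)$. The upper boundary of the image of the ball
is $y_2=y_1^2+(\epsilon^p-|y_1|^p)^{1/p}$, which has a strict local minimum
at $0$. The image is compact and nonconvex, so the argument of Remark
\ref{R:main}$(r_2)$ excludes (\ref{BM}).

$(e_4)$ {\em If $\dim\Y=\infty$, metric regularity cannot replace finite
regularity.} Let $\X=\ell^2$, and let $\mu$ be the law of
$(\zeta_l/l)_{l\ge1}$, with $\zeta_l$ independent standard Gaussian
variables. Let $\Y$ be the space $\ell^2$ indexed by $l\ge2$, and
\[
 f(x)=\big(x_2,\ (1-x_2^2)x_3,\ (1-x_2^2)x_4,\dots\big).
\]
This mapping is polynomial, and $\der f(0)$ is onto with nonzero kernel.
The function
$\Phi(y)=\limsup_n\big(n^{-1}\sum_{l=3}^nl^2y_l^2\big)^{1/2}$ is convex and
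even. By the law of large numbers, the image measure is concentrated on the
set $\{\Phi(y)=|1-y_2^2|\}$. Put $s=\min\{\epsilon,1\}/4$. Take a compact
subset $K_0$ of that set, with $h_\epsilon(K_0)>0$, on which
$s\le y_2\le2s$. For $K_1=-K_0$, symmetry gives $h_\epsilon(K_1)>0$. On
$(K_0+K_1)/2$ one has $|y_2|\le s/2$ and $\Phi(y)\le1-s^2<1-y_2^2$. Hence
$h_\epsilon((K_0+K_1)/2)=0$.
\end{example}

For finite-dimensional range spaces, the hypotheses of Theorem
\ref{T:main} can be stated in standard terms.

\begin{corollary}\label{C:set}
Let $\X$ be separable and of class $\UC$, let
$G:\X\rightrightarrows\R^m$ be closed and convex, let
$x_0\in\inte\dom G$ with $G(x_0)$ bounded, and let $\mu$ be smooth at
$x_0$. Suppose that:
\begin{itemize}
\item[(i)] near $x_0$, the mapping $f$ is $\Coo$ and its component
orthogonal to the affine hull of $G(x_0)$ is $\Cto$;
\item[(ii)] $F=f+G$ is metrically regular at $x_0$ for every $y\in F(x_0)$;
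\item[(iii)] $G(x_0)$ is not a singleton, or $\dim\X>m$.
\end{itemize}
Then the conclusion of Theorem \ref{T:main} holds.
\end{corollary}

\begin{proof}
The linearization $H$ differs from $F$ by a mapping with zero Lipschitz
modulus at $x_0$. By (R2) and (R1), $H(x_0)\subseteq\inte H(\X)$.
Proposition \ref{P:fr} then gives hypotheses (iv) and (v) of the theorem.
\end{proof}

If $G(x_0)$ has interior points, conditions (i) and (iii) reduce to
$f\in\Coo$. Condition (ii) follows by (R2) from the regularity hypothesis of
\cite[Theorem 3.1]{Uder15}. So, when $\X$ is separable and $G(x_0)$ is a
convex body in $\R^m$, the hypotheses of that theorem imply (\ref{BM}). As
they include closedness of the images, Remark \ref{R:main}$(r_2)$ returns
its conclusion. The single-valued case reads as follows.

\begin{corollary}[Polyak principle for measures]
Let $\X$ be separable and of class $\UC$, with $m<\dim\X\le\infty$. Let $f$
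be a $\Cto$ mapping from a neighbourhood of $x_0$ to $\R^m$, with
$\der f(x_0)$ onto, and let $\mu$ be smooth at $x_0$. Then, for all small
$\epsilon>0$, the image under $f$ of the restriction of $\mu$ to
$\ball{x_0}{\epsilon}$ has a log-concave Lebesgue density.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T:main} with $G\equiv\{0\}$, using Example
\ref{E:fr}$(e_1)$. Here $h_\epsilon$ is the image measure, so (\ref{BM})
says that this measure is log-concave. Its support contains
$f(\ball{x_0}{\epsilon})$, which has interior points by (R1) and (R2). By
Borell's theorem \cite{Bore75}, a finite log-concave measure on $\R^m$ that
is not carried by a hyperplane has a log-concave density.
\end{proof}

\section{An application to chance-constrained optimization}\label{S4}

Let $x$ be a random disturbance of a nominal datum $x_0$, whose law
$\mathbb P_\epsilon$ is the normalized restriction of $\mu$ to
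$\ball{x_0}{\epsilon}$. Regard $f(x)$ as the response of a system and
$G(x)$ as the set of adjustments available once $x$ is observed. A design
$z$, chosen beforehand in a real vector space $Z$, has a convex cost
$\varphi:Z\to\R$ and determines a set $K(z)$ of acceptable outcomes. Assume
that $K:Z\rightrightarrows\Y$ is convex with compact values. Given
$\pi\in(0,1]$, consider the problem
\[
 \text{minimize }\varphi(z)\quad\text{subject to}\quad
 p_\epsilon(z):=\mathbb P_\epsilon\{x:\ F(x)\cap K(z)\ne\varnothing\}\ge\pi.
 \tag{$\mathcal{CP}$}
\]

\begin{proposition}\label{P:cc}
Under the hypotheses of Theorem \ref{T:main}, let
$0<\epsilon\le\epsilon_0$. Then $p_\epsilon$ is log-concave, and the
feasible set of $(\mathcal{CP})$ is convex for every $\pi$. Suppose in
addition that $p_\epsilon(\hat z)>\pi$ for some $\hat z$. Then a feasible
point $\bar z$ solves $(\mathcal{CP})$ if and only if there is
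$\lambda\ge0$ such that $\lambda(p_\epsilon(\bar z)-\pi)=0$ and $\bar z$
minimizes $\varphi-\lambda\log p_\epsilon$ over $\{p_\epsilon>0\}$.
\end{proposition}

\begin{proof}
One has $p_\epsilon(z)=h_\epsilon(K(z))/\mu(\ball{x_0}{\epsilon})$ and
$K((1-t)z_0+tz_1)\supseteq(1-t)K(z_0)+tK(z_1)$. So (\ref{BM}) gives
log-concavity. On the convex set $\{p_\epsilon>0\}$, the constraint is the
convex inequality $\log\pi-\log p_\epsilon(z)\le0$, for which $\hat z$ is a
Slater point. The last assertion is the multiplier rule of convex
programming \cite[Sections 8.3 and 8.4]{Luen69}.
\end{proof}

For systems of inequalities, the regularity hypothesis becomes a condition
of Mangasarian--Fromovitz type with respect to the noise.

\begin{proposition}\label{P:ineq}
Let $\X$ be separable and of class $\UC$, let $\mu$ be smooth at $x_0$, and
let $\Y$ be ordered by a closed convex cone $\Y_+$. Let $f$ be $\Coo$ near
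$x_0$, with $\der f(x_0)e\in-\inte\Y_+$ for some $e\in\X$. Then there is
$\epsilon_0>0$ such that the function
\[
 z\longmapsto\mathbb P_\epsilon\{x:\ b(z)-f(x)\in\Y_+\}
\]
is log-concave for every $\epsilon\in(0,\epsilon_0]$ and every mapping
$b:Z\to\Y$ that is concave with respect to $\Y_+$.
\end{proposition}

\begin{proof}
Take $G\equiv\Y_+$. By Example \ref{E:fr}$(e_2)$, Theorem \ref{T:main}
applies with $k=0$. Thus $y\mapsto h_\epsilon(\{y\})$ is log-concave. It is
also nondecreasing for the order, so its composition with $b$ is
log-concave.
\end{proof}

\begin{remark}
$(r_1)$ Taking for $\Y$ the space of continuous functions on a compact
set, Proposition \ref{P:ineq} covers infinitely many simultaneous
inequalities, none of which need be convex in $x$. The convexity results of
\cite{HenStr08,LAMR22,AckMal19} hold above a probability threshold, whereas
here every level is allowed. In return, the noise is confined to a small
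ball, and the nonconvex term does not depend on the design.

$(r_2)$ If $\mu$ is the law of $x_0+\sigma\xi$, Remark \ref{R:main}$(r_1)$
allows $\epsilon$ to stay fixed as $\sigma\downarrow0$. By Fernique's
theorem (see \cite{Boga98}), the restriction to the ball then discards a
probability of at most $c_1\exp(-c_2\epsilon^2/\sigma^2)$, where
$c_1,c_2>0$ depend only on $\xi$. The convexity asserted above concerns the
truncated law only.
\end{remark}

\end{document}
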